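# What Does Locality Cost? A Mutual-Information Law for Gaussian Vertical Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated unlearning, the remaining parties must suppress a departed party's signal, each editing its own embedding without seeing the others. Their extra leakage over a joint editor is the federation surcharge. It is known in closed form for linear edits and linear decoders at exact utility. We determine how its worst case scales for arbitrary edits and arbitrary decoders, for jointly Gaussian data and any fixed utility ratio in $(0,1)$.

Let $\mathcal I$ be the least mutual information across a cut of the federation. Let $q$ be the task dimension, at most the dimension of each block, and put $R=\mathcal I/q$. Every federation has a task and a deletion request on which all local edits pay at least $c(1+R)^{-6}e^{-2R}$. With a bounded number of parties and a well-conditioned covariance, deterministic public adapters pay at most $Ce^{-cR}$ on every task and request, with no keys and no messages between the editing parties. Under the same conditions, linear adapters pay a constant in the worst case however large $R$ is. For two parties the exponents meet as the canonical correlations tend to zero and $q,R\to\infty$: the worst-case surcharge is $e^{-(2+o(1))R}$.

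## 1 Introduction

Vertical federated learning combines embeddings that different institutions compute for the same individuals. When one institution withdraws, its signal survives in the others, because their features are correlated with its own. Anonymous (2027), which we call the source paper, proposes to remove this signal with one adapter per remaining party. It names the cost of editing separately the *federation surcharge*. It computes that cost for linear adapters and linear decoders at exact utility, and reports numerical candidates at the relaxed utility used in its experiments.

That calculation combines two restrictions: the adapters are local, and they are linear. Only the first is forced by the federation. ***I) Is the surcharge a cost of locality, or a cost of linearity?***

Secure aggregation could implement a joint edit from local messages, but it needs shared secrets. In the source paper's threat model the adversary reads the installed adapters, including any seed stored in them. All that the parties share in private is the correlation of their features. ***II) Can that correlation replace a secret key, even if it is weak in every direction?***

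Once adapters may be arbitrary randomized maps, a failed search over matrices says little about what is attainable. ***III) How much leakage is unavoidable for every local protocol?***

We answer these questions for Gaussian federations. The answers depend on one number, the shared information per task dimension $R$. Our contributions are:

❶ ***Information Barrier.*** In every Gaussian federation whose blocks have dimension at least $q$, some request forces a surcharge of $c(1+R)^{-6}e^{-2R}$ on all local edits. The constant depends only on the utility ratio. Message length and computation are unrestricted.

❷ ***Keyless Emulation.*** For a bounded number of parties and a well-conditioned covariance, deterministic local adapters reproduce any rank-$q$ joint edit to error $Ce^{-cR}$. They accumulate many weak correlations into one strong mask. Linear adapters retain a constant worst-case surcharge.

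❸ ***Sharp Exponent.*** For two parties with small canonical correlations and large $q$, the construction approaches the exponent $2$ of the barrier. The worst-case surcharge then follows the Gaussian distortion–rate function $e^{-2R}$ to first order in the exponent, although the problem has no rate constraint.

Correlation between institutions is the reason retraining leaves a residual. Correlation among the remaining institutions also determines how closely they can match a joint editor in removing it.

## 2 Preliminaries

**Gaussian federations.** There are $m\ge2$ editing parties. Party $c$ holds $H_c\in\mathbb R^{d_c}$, and $H=(H_1,\dots,H_m)$ is centered Gaussian with covariance $\Sigma\succ0$. After a local change of coordinates, $\Sigma_{cc}=\mathrm{Id}$. The singular values of $\Sigma_{ab}$ are then the canonical correlations of parties $a$ and $b$.

A *request* consists of a task $y\in\mathbb R^q$ and a footprint $Z$ of any dimension. Both are nonzero, centered and jointly Gaussian with $H$. Information is measured in nats, and

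$$\mathcal I=\min_{\emptyset\ne A\subsetneq[m]}I(H_A;H_{A^c}),\qquad R=\mathcal I/q. \tag{1}$$

**Unlearning problem.** A *joint release* $M$ is a measurable function of $H$ and independent randomness. It is *local* if $M=(M_1,\dots,M_m)$, where $M_c$ depends only on $H_c$ and party $c$'s independent private coins. It is *linear local* if each $M_c$ is a linear image of $H_c$ plus independent, possibly zero, Gaussian noise. Leakage and utility are

$$\mathcal L(M)=\frac{\mathbb E|\mathbb E[Z\mid M]|^2}{\mathbb E|Z|^2},\qquad \mathcal U(M)=\frac{\mathbb E|\mathbb E[y\mid M]|^2}{\mathbb E|y|^2}. \tag{2}$$

For linear edits these are the functionals of the source paper.

Let $\xi=\Sigma^{-1/2}H$, and write $\mathbb E[y\mid H]=U^\top\xi$ and $\mathbb E[Z\mid H]=V^\top\xi$. Define $T_M=\operatorname{Cov}(\mathbb E[\xi\mid M])$. Then $0\preceq T_M\preceq\mathrm{Id}$, and

$$\mathcal L(M)=\frac{\operatorname{Tr}(V^\top T_MV)}{\mathbb E|Z|^2},\qquad \mathcal U(M)=\frac{\operatorname{Tr}(U^\top T_MU)}{\mathbb E|y|^2}. \tag{3}$$

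**Threat model.** The adversary knows the distribution and every adapter, observes all of $M$, and may use any decoder. Each adapter acts on one record and keeps no state. The task read-out may be nonlinear.

**Worst-case surcharge.** Fix a utility ratio $t\in(0,1)$. Let $\varepsilon^{\rm C}$, $\varepsilon^{\rm L}$ and $\varepsilon^{\rm lin}$ be the infima of $\mathcal L(M)$ subject to $\mathcal U(M)\ge t\,\mathcal U(H)$, over joint, local and linear local releases respectively. For a fixed federation, define

$$\mathcal S_q=\sup_{y,Z}\big(\varepsilon^{\rm L}-\varepsilon^{\rm C}\big),\qquad \mathcal S_q^{\rm lin}=\sup_{y,Z}\big(\varepsilon^{\rm lin}-\varepsilon^{\rm C}\big). \tag{4}$$

The adapters may be chosen after the request is known.

**Observation 1**

*Linear adapters can leak almost as much as they retain, on a request where nonlinear adapters leak almost nothing.*

Give two parties independent standard scalars $X_1,X_2$, together with $n$ further independent pairs of correlation $\sigma\in(0,1/2]$. Take $y=X_1+X_2$ and $Z=X_1-X_2$, so that $\varepsilon^{\rm C}=0$. If $\sigma$ were zero, any linear local release would leave the same estimation error for $y$ and $Z$. Since $(1-\sigma)\mathrm{Id}\preceq\Sigma\preceq(1+\sigma)\mathrm{Id}$, the error of each linear estimator is within a factor $1\pm\sigma$ of its value at $\sigma=0$. Hence $\varepsilon^{\rm lin}\ge t-2\sigma$ for every $n$. Theorem 1(b) below gives $\varepsilon^{\rm L}\le Ce^{-cn\sigma^2}/(1-t)$.

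## 3 Methodology

### 3.1 Framework Overview

A near-optimal joint editor can release a noisy $q$-dimensional linear statistic

$$J=\sum_cW_c,\qquad W_c=A_cH_c+N_c, \tag{5}$$

where the $N_c$ are independent Gaussian noises. Party $c$ can compute $W_c$, but publishing the summands reveals more than their sum. Three components hide the summands:

- **I)** Reserve Selection finds correlated directions that the edit does not use.
- **II)** Rotation Summation turns those directions into a private sum over a finite field.
- **III)** Lattice Splitting reduces Eq. (5) to such a sum.

### 3.2 Reserve Selection

**Motivation.** The statistics $A_cH_c$ occupy at most $mq$ directions. In a well-conditioned federation with large $R$, many correlated directions lie outside their span.

**Selecting the reserve.** We choose a spanning tree on the parties. Each edge receives complex Gaussian pairs $(P_j,Q_j)$, with one member at each endpoint. The pairs are independent of one another and of the statistics $A_cH_c$. If their correlations are $\rho_j$, the edge has *mass* $\sum_j\rho_j^2$. Lemma 2 provides mass of order $\mathcal I$ when $R$ is large. For two weakly correlated parties it provides almost $\mathcal I$.

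### 3.3 Rotation Summation

**Motivation.** Weakly correlated parties have no evident common key. However, a circular complex Gaussian pair keeps its law when both members are rotated by the same angle. An observer can learn only about their relative angle.

**The messages.** Let $p$ be prime, let $\zeta=e^{2\pi i/p}$, and let $g_j\in\mathbb F_p^q$ be public. Parties with inputs $a,a'\in\mathbb F_p^q$ draw private uniform signs $\eta,\eta'$ and publish

$$\big(\eta\,\zeta^{g_j\cdot a}P_j\big)_j\qquad\text{and}\qquad\big(\eta'\,\zeta^{-g_j\cdot a'}Q_j\big)_j. \tag{6}$$

The joint law depends only on $a+a'$. Lemma 3 recovers this sum when the correlations are small and $q\log p$ is slightly below the mass. The signs give every reserve direction conditional mean zero. This matters because the footprint may be correlated with the reserve.

### 3.4 Lattice Splitting

**Motivation.** The summands in Eq. (5) are real vectors. Their fine digits are hidden by the noise, so only their coarse digits need masking.

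**The adapter.** Party $c$ writes $W_c=r_c+z_c$, with $z_c$ in a public lattice $\mathbb L$ and $r_c$ in a fixed fundamental cell. It publishes $r_c$. It splits the class of $z_c$ in $\mathbb L/p\mathbb L\cong\mathbb F_p^q$ into uniformly random additive shares, one for each incident tree edge. It sends each share by Eq. (6).

**Cost.** Noise of size $\nu$ changes leakage and utility by $O(\nu^2)$. It requires $\log p=(1+o(1))\log(1/\nu)$ as $\nu\to0$. Setting $q\log p$ equal to a mass of almost $\mathcal I$ gives $\nu^2\approx e^{-2R}$. Theorem 4 makes this precise.

## 4 Results

### 4.1 The Surcharge Law

**Theorem 1** (Surcharge law). *Fix $t\in(0,1)$ and a Gaussian federation as in Section 2. Constants depend only on their subscripts.*

*(a) If $q\le\min_cd_c$, then*
$$\mathcal S_q\ge c_t\,(1+R)^{-6}e^{-2R}.$$

*(b) If $\Sigma\succeq\lambda\,\mathrm{Id}$ with $\lambda>0$, then*
$$\mathcal S_q\le\frac{C_m}{1-t}\exp\Big(-\frac{\lambda^3R}{10^4m^4}\Big).$$

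*(c) Let $\delta\in(0,1]$. If $m=2$, $\|\Sigma_{12}\|_{\rm op}^2\le\delta/48$ and $q\ge576/\delta^2$, then*
$$\mathcal S_q\le\frac{C_\delta}{1-t}\,e^{-(2-\delta)R}.$$

*(d) If $\Sigma\succeq\lambda\,\mathrm{Id}$ and $q\le\min_cd_c$, then $\mathcal S_q^{\rm lin}\ge c_t\lambda/m$.*

*The upper bounds are achieved by deterministic adapters.*

For fixed $m,\lambda,t$ and $q\le\min_cd_c$, parts (a) and (b) give a criterion. Along any sequence of such federations, the worst-case surcharge tends to zero **if and only if** $\mathcal I/q\to\infty$.

Parts (a) and (c) identify the exponent for two parties. If $\|\Sigma_{12}\|_{\rm op}\to0$ and $q,R\to\infty$, then

$$\frac{-\log\mathcal S_q}{R}\longrightarrow2. \tag{7}$$

### 4.2 Why Shared Information Is Necessary

The hard request forces the release to reveal $X+\theta N$ and hide $N-\theta X$. Here $X$ belongs to one side of the weakest cut, $N$ is independent of that side, and $\theta$ is slightly below $e^{-R}$. Intuitively, the small term $\theta N$ must move the decoded sum without the first side's message showing where the sum started.

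The difficulty is that mean-square leakage is a weak form of secrecy. A two-point posterior can have large variance and almost no entropy, so the usual entropy bounds for secret keys do not apply directly.

The proof instead constructs a Gaussian vector $G$ on the first side that is independent of that side's message. It chooses $G$ to correlate almost maximally with a smoothed version of $X$. A resampling argument then shows that the full release carries nearly $q\log(1/\theta)$ nats about $G$. That information cannot exceed $\mathcal I$.

## 5 Conclusion

In well-conditioned Gaussian federations with a bounded number of parties, the worst-case cost of local editing at a fixed relaxed utility decays exponentially in the shared information per task dimension. Linear adapters do not obtain this decay. For two weakly correlated parties and large task dimension, the optimal exponent is $2$.

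We do not determine the exact exponent for bounded $q$, strong correlations or more parties. Efficient decoding and non-Gaussian embeddings also remain open.

## A Related Work

**Local erasure and sanitization.** The leakage and utility functionals, their whitened form and the surcharge come from the source paper. Wang et al. (2020) characterize when local linear compression and noise give perfect utility with arbitrarily strong estimation privacy. Both characterizations concern linear mechanisms. Chou & Kliewer (2022) allow general encoders and measure leakage by mutual information for discrete memoryless sources. They obtain the exact region for independent inputs, and inner and outer bounds for correlated ones. We know of no earlier bounds that determine the mean-square gap between unrestricted local and joint mechanisms from the information the parties share.

**Private summation.** Private simultaneous messages (Feige et al., 1994) and secure aggregation (Bonawitz et al., 2017) use shared or exchanged secrets. Data et al. (2014) allow private links between the parties. Pathegama et al. (2026) approach central differential-privacy cost with designed noise correlations. Here the correlation is whatever the features provide. Lee & Abbe (2014) use data correlation for summation under a weaker privacy notion. Bavarian et al. (2014) use weak correlation in simultaneous communication without a privacy requirement.

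**Techniques.** The construction draws on several known ideas.

- Linear and lattice codes for sums are due to Körner & Marton (1979) and Krithivasan & Pradhan (2009). Vatedka et al. (2015) use lattices to hide summands.
- Our estimate for the lattice residues is the smoothing argument of Micciancio & Regev (2007).
- Rotations of correlated Gaussians appear in key reconciliation (Leverrier et al., 2008) and private quantum sensing (de Oliveira Junior et al., 2025).

The lower bound uses a resolvent in the manner of Kipnis & Varadhan (1986), maximal-correlation couplings as in Brenier (1991), and the identity of Guo et al. (2005). Its data-processing step is familiar from secret-key agreement (Maurer, 1993; Ahlswede & Csiszár, 1993).

## B Proofs of Theoretical Results

### B.1 Assumptions and Scope

The distribution is known, and releases take values in standard Borel spaces. The results impose no computational limits. Our read-out searches over $\mathbb F_p^q$, and we do not optimize constants. For footprints of unrestricted dimension, the guarantee concerns the mean-square leakage of Eq. (2). Theorem 4 adds a distributional guarantee for up to $q$ designated statistics.

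Besides textbook facts, we use two published results.

**Conway–Thompson** (Milnor & Husemoller, 1973, Ch. II, Theorem 9.5). There is an absolute $c_0\in(0,1]$ such that every $\mathbb R^q$ contains a self-dual lattice $\mathbb L_0$ whose nonzero vectors have length at least $c_0\sqrt q$.

**I–MMSE** (Guo et al., 2005). Let $G$ be a square-integrable random vector and $N$ an independent standard Gaussian vector. For $r_0>0$,

$$I(G;G+r_0N)=\int_{r_0}^\infty\mathbb E\big|G-\mathbb E[G\mid G+rN]\big|^2\,\frac{dr}{r^3}. \tag{8}$$

We also record one consequence of $\Sigma\succeq\lambda\,\mathrm{Id}$. Since $\Sigma\preceq m\,\mathrm{Id}$, a unit-variance linear functional of $H$ has coefficient vector of squared length at least $1/m$. Two such functionals on opposite sides of a cut therefore have a difference of variance at least $2\lambda/m$. So every canonical correlation $\rho$ across a cut satisfies

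$$1-\rho^2\ge1-\rho\ge\lambda/m. \tag{9}$$

### B.2 Proof of Lemma 2 (Reserve)

Let $\mathcal G$ be the space of linear functionals of $H$, with the covariance inner product. Let $\mathcal G_c$ be the subspace belonging to party $c$. A *reserve avoiding* a subspace $\mathcal P\subseteq\mathcal G$ consists of:

- a spanning tree on the parties;
- a unit vector $e_c\in\mathcal G_c$ for each party;
- for each edge $ab$, finitely many positively correlated pairs of unit vectors in $\mathcal G_a\times\mathcal G_b$.

The space $\mathcal P$, the vectors $e_c$ and the spans of the individual pairs must be mutually orthogonal. They are then independent.

A party can lower the correlation of a pair by mixing its member with private Gaussian noise. Two real pairs $(x,x')$ and $(w,w')$ of equal correlation $\rho$ give the circular complex pair $P=(x+iw)/\sqrt2$, $Q=(x'+iw')/\sqrt2$, with $\mathbb EP\bar Q=\rho$.

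**Lemma 2** (Reserve). *Let $\dim\mathcal P\le(m+1)q$. In either case below, if $L>0$, some reserve avoiding $\mathcal P$ yields complex pairs of mass at least $L$ on every edge.*

*(i) $\Sigma\succeq\lambda\,\mathrm{Id}$ and $L=\lambda^3\mathcal I/(32m^4)-q$. The pairs have $\rho_j^2\le1/32$.*

*(ii) $m=2$, $\sigma=\|\Sigma_{12}\|_{\rm op}$ and $L=(1-\sigma^2)\mathcal I-6q$. The pairs have $\rho_j\le\sigma$.*

*Proof.* Write $k=\dim\mathcal P$ and $\Lambda_{ab}=\|\Sigma_{ab}\|_F^2\le\min(d_a,d_b)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the canonical correlations of an edge, padded with zeros. We use two facts.

First, restrict both $\mathcal G_a$ and $\mathcal G_b$ to subspaces of codimension at most $n$. By interlacing of singular values, the $j$-th canonical correlation remains at least $\sigma_{j+2n}$.

Second, suppose real pairs have squared correlations summing to $\Lambda'$. Sort them, group consecutive pairs two at a time, and lower the larger correlation in each group. The resulting complex pairs have mass at least $(\Lambda'-1)/2$.

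(i) Let a cut $(A,B)$ have canonical correlations $\varrho_i$. By Eq. (9) and $\Sigma_{AA},\Sigma_{BB}\succeq\lambda\,\mathrm{Id}$,

$$\mathcal I\le-\frac12\sum_i\log(1-\varrho_i^2)\le\frac{m}{2\lambda}\sum_i\varrho_i^2\le\frac{m}{2\lambda^3}\sum_{a\in A,\,b\in B}\Lambda_{ab}.$$

The last sum has at most $m^2/4$ terms. So every cut is crossed by an edge with $\Lambda_{ab}\ge8\lambda^3\mathcal I/m^3$, and these edges contain a spanning tree. Since $L>0$, every $d_c$ exceeds $k+m$. We can therefore choose the $e_c$ successively.

Now visit the tree edges in rounds. At each visit, take the most correlated unit pair orthogonal to $\mathcal P$ and to all earlier choices, provided its correlation is positive. In round $i\ge1$ there are at most $k+m+2mi$ constraints. The correlation obtained is thus at least $\sigma_{2(k+m)+4mi+1}$. By monotonicity of the $\sigma_j$,

$$\Lambda'\ge\frac{\Lambda_{ab}-2k-6m}{4m}\ge\frac{2\lambda^3\mathcal I}{m^4}-3q.$$

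Form complex pairs and divide their correlations by $\sqrt{32}$. The mass is at least $(\Lambda'-1)/64\ge L$.

(ii) The same formula for mutual information gives $\Lambda_{12}\ge2(1-\sigma^2)\mathcal I>12q$. So $e_1$ and $e_2$ can be chosen. Take all positively correlated canonical pairs of the subspaces of $\mathcal G_1$ and $\mathcal G_2$ orthogonal to $\mathcal P,e_1,e_2$. These subspaces have codimension at most $5q$, so $\Lambda'\ge\Lambda_{12}-10q$. The mass is at least $(\Lambda'-1)/2\ge L$. ∎

### B.3 Proof of Lemma 3 (Rotation Summation)

**Lemma 3** (Rotation summation). *Let $0<s\le1/8$. Let $(P_j,Q_j)$ be independent circular complex Gaussian pairs with unit variances and correlations $\rho_j\ge0$, where $\rho_j^2\le s/4$. Put $L=\sum_j\rho_j^2$, and let $p$ be a prime with $q\log p\le(1-4s)L$. There are vectors $g_j$ such that the law of the messages in Eq. (6) depends only on $a+a'$, and a decoder recovers $a+a'$ with error probability at most $3e^{-s^2L}$ for every input.*

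*Proof.* Put $w=a+a'$. Given the signs, the published pairs are independent circular Gaussian pairs with correlations $\eta\eta'\rho_j\zeta^{g_j\cdot w}$. This proves the first claim for any choice of the $g_j$.

Let $\ell_z$ be the density of a pair with complex correlation $z$, relative to an independent pair. Let $K_z$ be its $2\times2$ covariance, and let $\mathbb E_z$ denote expectation under it. Gaussian integration gives

$$\mathbb E_z\ell_z^{-s}=\frac{(\det K_z)^s}{\det((1-s)\mathrm{Id}+sK_z)}=\frac{(1-|z|^2)^s}{1-s^2|z|^2}\le e^{-(s-s^2)|z|^2}, \tag{10}$$

$$\mathbb E_z\ell_{z'}=\frac1{\det(K_z+K_{z'}-K_zK_{z'})}=\frac1{|1-z\bar z'|^2}. \tag{11}$$

The inequality in Eq. (10) uses $1-s^2x\ge(1-x)^{s^2}$.

For each candidate $w'\in\mathbb F_p^q$ and each candidate value of $\eta\eta'$, the decoder computes the product of the likelihood ratios. It outputs $w'$ if that is the only candidate for which one of the two products reaches $e^{(1-2s)L}$.

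By Markov's inequality and Eq. (10), the true product misses the threshold with probability at most

$$e^{s(1-2s)L}\,e^{-(s-s^2)L}=e^{-s^2L}.$$

Draw the $g_j$ independently and uniformly. For $w'\ne w$, the $j$-th factor from Eq. (11) is

$$|1-xe^{i\phi}|^{-2}=\sum_{k,l\ge0}x^{k+l}e^{i(k-l)\phi},\qquad x=\rho_j^2.$$

Here $e^{i\phi}$ is a fixed sign times a uniform $p$-th root of unity. The two terms with $k+l=1$ average to zero. So the average of the factor is at most

$$(1-x)^{-2}-2x\le1+4x^2\le e^{sx}.$$

By Markov's inequality and a union bound, some false candidate reaches the threshold with probability at most

$$2p^q\,e^{sL-(1-2s)L}\le2e^{-sL}.$$

Fix vectors $g_j$ for which the total error at $w=0$ is at most its average. Multiplying the first message by $(\zeta^{g_j\cdot w})_j$ translates all candidates by $w$. The error probability is therefore the same for every input. ∎

### B.4 Proof of Theorem 4 (Emulation)

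For $0<\nu\le1/2$, define

$$h(\nu)=\log\frac{16m\log(4m/\nu)}{c_0^2\,\nu}.$$

**Theorem 4** (Emulation). *Let $0\preceq T\preceq\mathrm{Id}$ have rank at most $q$. Suppose that one of the following holds:*

*(i) $\Sigma\succeq\lambda\,\mathrm{Id}$ and $R\ge10^4m^4\lambda^{-3}h(\nu)$;*

*(ii) $m=2$ and, for some $0<s\le1/8$, we have $\|\Sigma_{12}\|_{\rm op}^2\le s/4$, $q\ge4/s^2$ and $(1-5s)R\ge h(\nu)+6$.*

*Then some deterministic local release $M$ satisfies $\|T_M-T\|_{\rm op}\le2\nu^2$.*

*Moreover, let $\Theta_0$ be any list of at most $q$ linear statistics of $H$. The release can be chosen together with a vector $J$ such that:*

- *$(\Theta_0,J)$ has the law it has under a joint linear Gaussian release with matrix $(1-\nu^2)T$;*
- *$J$ is recoverable from $M$ with probability at least $1-\nu^4$;*
- *the law of $M$ given $(\Theta_0,J)$ is within a factor $1\pm\nu^4$ of a law that depends only on $J$.*

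*Proof.* **Parameters.** Write $T=\sum_{i\le q}t_iw_iw_i^\top$ in an eigenbasis, adding zero terms if needed. Define the matrices $A_c$ and $D$ by

$$\Big(\sum_cA_cH_c\Big)_i=\sqrt{(1-\nu^2)t_i}\;w_i^\top\xi,\qquad D=\operatorname{diag}\big(1-(1-\nu^2)t_i\big)\succeq\nu^2\,\mathrm{Id}.$$

Take $N_c\sim\mathcal N(0,D/m)$ in Eq. (5). Then $J\sim\mathcal N(0,\mathrm{Id}_q)$. Set

$$b=\sqrt{\log(4m/\nu)},\qquad\mathbb L=\frac{c_0\nu}{mb}\,\mathbb L_0,\qquad p_0=\frac{8mb^2}{c_0^2\nu}.$$

Choose a prime $p\in[p_0,2p_0]$, so that $\log p\le h(\nu)$.

Let $\mathcal P$ be spanned by $\Theta_0$ and the coordinates of all the $A_cH_c$. Apply Lemma 2, and put $s=1/8$ in case (i). In both cases, the correlations satisfy $\rho_j^2\le s/4$, and the mass $L$ of each edge satisfies

$$(1-4s)L\ge q\log p,\qquad s^2L\ge4\log p. \tag{12}$$

Run the adapters of Section 3.4. Party $c$ generates all its coins as measurable functions of $|e_c|$. These coins are its noise $N_c$, its mixing noises, its shares and its signs. This is possible because $|e_c|$ has no atoms, and it makes the adapters deterministic.

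Let $\mathcal R\subseteq\mathcal G$ be the span of the reserve. Let $\Theta$ list a basis of $\mathcal R^\perp$, which contains $\mathcal P$. Then $\Theta$, the reserve pairs and the coins are mutually independent.

**Recovery.** By Lemma 3 and Eq. (12), all edge sums are decoded except with probability $3mp^{-4}$. Their total and the residues $r_c$ determine $J$ modulo $p\mathbb L$.

Nonzero vectors of $p\mathbb L$ have length at least $8b\sqrt q$. So $J$ is the shortest vector in its class whenever $|J|<4b\sqrt q$. Gaussian concentration gives $\Pr(|J|\ge4b\sqrt q)\le e^{-4b^2}$. The total failure probability is therefore

$$P_{\rm err}\le3m\Big(\frac\nu{8m}\Big)^4+\Big(\frac\nu{4m}\Big)^4\le\frac{\nu^4}{100}. \tag{13}$$

**Simulation.** Condition on $\Theta$ and all the $N_c$. The vector of edge sums is then uniform among the vectors with total $\sum_cz_c$ modulo $p\mathbb L$. To see this, note that resharing at a vertex moves an arbitrary amount between two adjacent edges. On a tree, such moves generate all vectors with total zero.

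By Lemma 3, the law of the rotation messages depends only on the edge sums. Also, $r_m$ and $\sum_cz_c$ are functions of $(r_1,\dots,r_{m-1},J)$. Hence the conditional law of $M$ depends only on $(r_1,\dots,r_{m-1},J)$.

Given $(\Theta,J)$, the vector $(W_1,\dots,W_{m-1})$ is Gaussian with covariance

$$\big(\mathrm{Id}_{m-1}-\mathbf 1\mathbf 1^\top/m\big)\otimes D/m\succeq(\nu/m)^2\,\mathrm{Id}.$$

By Poisson summation, the density of $(r_1,\dots,r_{m-1})$ relative to the uniform law differs from $1$ by at most $(1+\vartheta)^{m-1}-1$, where

$$\vartheta=\sum_{w\in\mathbb L_0\setminus\{0\}}e^{-2\pi^2b^2|w|^2/c_0^2}\le\sum_{j\ge1}(2j+3)^qe^{-2\pi^2b^2j^2q}\le e^{-16b^2}.$$

The first inequality uses the packing bound: at most $(2j+3)^q$ points of $\mathbb L_0$ have length below $(j+1)c_0\sqrt q$. The density is thus within $\epsilon_0=\nu^4/100$ of $1$.

Let $\mathrm{Sim}_J$ be the law of $M$ obtained from exactly uniform residues. As measures,

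$$(1-\epsilon_0)\,\mathrm{Sim}_J\le\operatorname{Law}(M\mid\Theta,J)\le(1+\epsilon_0)\,\mathrm{Sim}_J. \tag{14}$$

Together with Eq. (13), this proves the second part of the theorem.

**The matrix $T_M$.** Let $f=w^\top\xi$ with $|w|=1$. Write $f=f_0+f_1$, with $f_0\in\mathcal R$ and $f_1\in\mathcal R^\perp$.

Negate all reserve variables, all mixing noises and all signs in Eq. (6). This preserves the joint law of $\Theta$, the pairs and the coins, and it leaves $M$ unchanged. So each member of a reserve pair has conditional mean zero given $M$. The same holds for each $e_c$, whose sign is never used. Hence $\mathbb E[f_0\mid M]=0$.

Put $\psi=\mathbb E[f_1\mid J]$ and $g=f_1-\psi$. The pair $(\Theta,J)$ is Gaussian, and the coordinates of $A_cH_c$ lie in $\mathcal R^\perp$. It follows that

$$\mathbb E\psi^2=(1-\nu^2)\,w^\top Tw.$$

Since $\mathbb E[g\mid J]=0$, Eq. (14) gives, for every square-integrable $\varphi(M)$,

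$$|\mathbb E[g\,\varphi(M)]|\le\frac{\epsilon_0}{1-\epsilon_0}\,\mathbb E|g\,\varphi(M)|.$$

Thus $\mathbb E[g\mid M]$ has $L^2$ norm at most $2\epsilon_0$. The second moments of $\mathbb E[f\mid M]$ and $\mathbb E[\psi\mid M]$ therefore differ by at most $4\epsilon_0$.

Finally, let $J'$ be a conditionally independent copy of $J$ given $M$, and let $\psi'$ be the corresponding copy of $\psi$. Then $\Pr(J\ne J')\le2P_{\rm err}$ and $\mathbb E(\psi-\psi')^4\le48$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{Var}(\psi\mid M)=\tfrac12\mathbb E(\psi-\psi')^2\le\tfrac12\sqrt{96P_{\rm err}}\le\nu^2/2.$$

Combining the three errors gives $|w^\top(T_M-T)w|\le\nu^2+4\epsilon_0+\nu^2/2\le2\nu^2$. ∎

### B.5 Proof of Lemma 5 (Hard Request)

Assume $q\le\min_cd_c$, and fix a cut $(A,B)$ attaining $\mathcal I$. Let $X$ be a linear image of $H_A$ with law $\mathcal N(0,\mathrm{Id}_q)$. Let $N$ be a linear image of $H_B-\mathbb E[H_B\mid H_A]$ with the same law. Then $N$ is independent of $H_A$. For $0<\theta\le1$, the vectors

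$$u=\frac{X+\theta N}{\sqrt{1+\theta^2}},\qquad v=\frac{N-\theta X}{\sqrt{1+\theta^2}}$$

are independent standard Gaussians.

In B.5–B.7, for $\mathbb R^q$-valued variables, write $\langle F,G\rangle=\mathbb E[F^\top G]/q$ and $\|F\|^2=\langle F,F\rangle$. Write $\mathsf EF=\mathbb E[F\mid M]$. The *defect* of a release is

$$\gamma_\theta(M)=\|u-\mathsf Eu\|^2+\|\mathsf Ev\|^2.$$

**Lemma 5** (Hard request). *For each $t\in(0,1)$ there is $k_t>0$ with the following property. For every $\theta$ there is a request on which each release with $\mathcal U(M)\ge t\,\mathcal U(H)$ satisfies $\mathcal L(M)-\varepsilon^{\rm C}\ge k_t\,\gamma_\theta(M)$.*

*Proof.* Choose $\alpha\in(0,\pi/2)$ with $\cos^2\alpha=t$, and put $\beta=\alpha/2+\pi/4$. Take

$$y=u\cos\alpha+v\sin\alpha,\qquad Z=u\cos\beta+v\sin\beta.$$

Then $\mathcal U(H)=1$. With $\mu=\sin2\beta/\sin2\alpha>0$, the terms in $\langle\mathsf Eu,\mathsf Ev\rangle$ cancel:

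$$\mathcal L(M)-\mu\,\mathcal U(M)=-k_1\|\mathsf Eu\|^2+k_2\|\mathsf Ev\|^2,$$

$$k_1=\frac{\cos\beta\,\sin(\beta-\alpha)}{\sin\alpha}>0,\qquad k_2=\frac{\sin\beta\,\sin(\beta-\alpha)}{\cos\alpha}>0.$$

Since $\mu t-k_1=\cos^2\beta$, every release with $\mathcal U(M)\ge t$ has

$$\mathcal L(M)\ge\cos^2\beta+k_1\|u-\mathsf Eu\|^2+k_2\|\mathsf Ev\|^2.$$

The joint release $M=u$ has utility $t$ and leakage $\cos^2\beta$. So $\varepsilon^{\rm C}=\cos^2\beta$, and $k_t=\min(k_1,k_2)$ works. ∎

The optimal joint edit here is a noiseless linear projection. The lower bounds therefore also hold against the source paper's more restricted joint editor.

### B.6 Proof of Theorem 6 (Information Barrier)

**Theorem 6** (Information barrier). *Put*

$$\epsilon=\frac1{48(R+4)},\qquad\theta=\frac{\epsilon^2e^{-R-4}}{24}.$$

*Every local release satisfies $\gamma_\theta(M)>\epsilon^2\theta^2$.*

*Proof.* Suppose instead that $\gamma_\theta(M)\le\epsilon^2\theta^2$. We have

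$$N=\frac{v+\theta u}{\sqrt{1+\theta^2}},\qquad \mathsf EX-X-\theta N=\sqrt{1+\theta^2}\,(\mathsf Eu-u)-\theta\,\mathsf EN.$$

Since $\theta\le\epsilon\le1$, these identities give

$$\|\mathsf EN\|\le2\theta,\qquad\|\mathsf EX-X-\theta N\|\le4\epsilon\theta,\qquad\|\mathsf EX-X\|\le5\theta. \tag{15}$$

**Step 1: smoothing $X$.** Let $\omega=(H_A,M_A)$. On square-integrable $\mathbb R^q$-valued functions of $\omega$, define

$$\mathsf Df=\mathbb E[f-\mathsf Ef\mid\omega].$$

This operator is bounded, self-adjoint and positive semidefinite, because $\langle g,\mathsf Df\rangle=\langle g-\mathsf Eg,f-\mathsf Ef\rangle$.

Put $n=\epsilon^4/\theta^2$ and $F=(\mathrm{Id}+n\mathsf D)^{-1}X$. Then $F$ minimizes $\|f-X\|^2+n\|f-\mathsf Ef\|^2$. Comparing with $f=X$, and using $n\mathsf DF=X-F$, gives

$$\|F-\mathsf EF\|\le\|X-\mathsf EX\|,\qquad\|F-X\|\le5\epsilon^2,\qquad\|\mathsf DF\|\le5\theta^2/\epsilon^2. \tag{16}$$

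The vector $N$ is independent of $\omega$. So every such function $f$ satisfies

$$\|\mathsf Ef-f-\theta N\|^2=\|\mathsf Ef-f\|^2-2\theta\langle f,\mathsf EN\rangle+\theta^2.$$

Apply this to $F$ and to $X$. The residual $e=\mathsf EF-F-\theta N$ then obeys

$$\|e\|^2\le16\epsilon^2\theta^2+2\theta\,\|F-X\|\,\|\mathsf EN\|\le36\epsilon^2\theta^2. \tag{17}$$

**Step 2: an extremal Gaussian.** Consider all triples $(\tilde G,\tilde F,\tilde M)$ in which $(\tilde F,\tilde M)$ has the law of $(F,M_A)$, and $\tilde G\sim\mathcal N(0,\mathrm{Id}_q)$ is independent of $\tilde M$. Let $\kappa\le\|F\|$ be the supremum of $\langle\tilde G,\tilde F\rangle$ over these triples.

Choose a triple within $\theta^2$ of the supremum. Draw $G$ from the corresponding conditional law given $(F,M_A)$, using fresh randomness. Then $G$ is standard Gaussian and independent of $M_A$, and

$$\langle G,F\rangle\ge\kappa-\theta^2.$$

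By locality, $(G,M_A)\to H_A\to H_B\to M_B$ is a Markov chain. Hence

$$I(G;M)=I(G;M_B\mid M_A)\le I(G,M_A;M_B)\le qR. \tag{18}$$

**Step 3: resampling the other side.** Fix $r>0$ and a fresh standard Gaussian vector $N_1$. Set

$$O=G+rN_1,\qquad\hat G=\mathbb E[G\mid M,O],\qquad\Delta=\hat G-G.$$

We claim that for all constants with $a^2+b^2=1$, the vector $N'=aN+bN_1$ satisfies

$$\langle\Delta,N'-N\rangle\le6\theta/\epsilon^2+12\epsilon\|\Delta\|. \tag{19}$$

Like $N$, the vector $N'$ is standard Gaussian and independent of $(\omega,G)$. The conditional law of $M_B$ given $(\omega,G,N)$ depends only on $(H_A,N)$. Draw $M_B'$ from this kernel at $(H_A,N')$, using fresh randomness. Then

$$(\omega,G,N',M_B')\ \text{has the law of}\ (\omega,G,N,M_B). \tag{20}$$

Write $\mathsf EF=\varphi(M_A,M_B)$ and put $\Phi=\varphi(M_A,M_B')$. By Eq. (20), the residual $e'=\Phi-F-\theta N'$ has $\|e'\|=\|e\|$.

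Make two further draws, independently given everything so far:

- draw $G'$ from the conditional law of $G$ given $(M,O)$;
- draw $F'$ from the conditional law of $F$ given $M$, evaluated at $(M_A,M_B')$.

Their conditional means are $\hat G$ and $\Phi$. The pair $(G',M_A)$ has the law of $(G,M_A)$, and $(F',M_A)$ has the law of $(F,M_A)$. So $(G',F',M_A)$ is one of the triples in Step 2, and

$$\langle\hat G,\Phi\rangle=\langle G',F'\rangle\le\kappa\le\langle G,F\rangle+\theta^2.$$

Next, $G$ and $M$ are conditionally independent given $\omega$. With Eqs. (20) and (16), this gives

$$\langle G,\Phi\rangle=\langle G,\mathsf EF\rangle=\langle G,F\rangle-\langle G,\mathsf DF\rangle\ge\langle G,F\rangle-5\theta^2/\epsilon^2.$$

Subtracting yields $\langle\Delta,\Phi\rangle\le6\theta^2/\epsilon^2$. Also $\langle\Delta,\mathsf EF\rangle=0$, because $\mathsf EF$ is a function of $M$. Finally,

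$$\Phi-\mathsf EF=\theta(N'-N)+e'-e.$$

Taking the inner product with $\Delta$ and using Eq. (17) proves Eq. (19).

**Step 4: choosing the resampled noise.** Write $\|\Delta\|=rx$, and suppose $x>0$. Put $\alpha=\langle\Delta,N\rangle$ and $\beta=\langle\Delta,N_1\rangle$. Since $\Delta$ is orthogonal to all square-integrable functions of $(M,O)$,

$$\beta=\langle\Delta,O-G\rangle/r=\|\Delta\|^2/r=rx^2.$$

The vectors $N$ and $N_1$ are orthonormal, so $\sqrt{\alpha^2+\beta^2}\le rx$. Choose $(a,b)=(\alpha,\beta)/\sqrt{\alpha^2+\beta^2}$. Then

$$\langle\Delta,N'-N\rangle=\sqrt{\alpha^2+\beta^2}-\alpha\ge\frac{\beta^2}{2\sqrt{\alpha^2+\beta^2}}\ge\frac{rx^3}2.$$

Put $r_0=24\theta/\epsilon^2=e^{-R-4}$. Eq. (19) now gives $x^3\le r_0/(2r)+24\epsilon x$. So either $x^3\le r_0/r$ or $x^2\le48\epsilon$. In both cases, and also when $x=0$,

$$\|\Delta\|^2\le r^2\big(48\epsilon+(r_0/r)^{2/3}\big). \tag{21}$$

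**Step 5: integrating over the noise level.** Apply Eq. (8) conditionally on $M$. Use Eq. (21) for $r\le1$, and $\|\Delta\|\le1$ for $r>1$. This gives

$$\frac1qI(G;G+r_0N_1\mid M)\le48\epsilon\log\frac1{r_0}+\frac32+\frac12=3.$$

By the chain rule and Eq. (18),

$$R+4=\log\frac1{r_0}\le\frac1qI(G;G+r_0N_1)\le\frac1qI(G;M)+3\le R+3.$$

This is a contradiction. ∎

**Shared secrets.** Suppose the parties also share a secret discrete seed $K$, independent of the data. Include $K$ in $\omega$, in the resampling kernel and on both sides of the Markov chain. Only Eq. (18) changes: its right side increases by the entropy of $K$. The barrier therefore holds with that entropy added to $\mathcal I$.

### B.7 Proof of Lemma 7 (Linear Adapters)

**Lemma 7** (Linear adapters). *Suppose $\Sigma\succeq\lambda\,\mathrm{Id}$. For one choice of the sign of $X$, every linear local release satisfies $\gamma_1(M)\ge\lambda/(12m)$.*

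*Proof.* Write $N=Y-\mathbb E[Y\mid H_A]$, where $Y$ is linear in $H_B$. Then $\langle Y,N\rangle=1$, and Eq. (9) gives $\|Y\|^2\le m/\lambda$. Choose the sign of $X$ so that $\langle Y,X\rangle\le0$. Then $\langle Y,v\rangle\ge1/\sqrt2$.

For a linear local release, $\sqrt2\,\mathsf Eu=f_A(M_A)+f_B(M_B)$ with $f_A$ and $f_B$ linear. Hence

$$\sqrt2\,(u-\mathsf Eu)=\big(X-\mathbb E[Y\mid H_A]-f_A(M_A)\big)+\big(Y-f_B(M_B)\big).$$

The two terms lie on opposite sides of the cut, and independent local noise cannot increase their correlation. Writing $\gamma=\gamma_1(M)$, Eq. (9) gives

$$2\gamma\ge\frac\lambda m\,\|Y-f_B(M_B)\|^2\ge\frac\lambda m\,\|Y-\mathsf EY\|^2.$$

Therefore

$$\frac1{\sqrt2}\le\langle Y,v\rangle=\langle Y,\mathsf Ev\rangle+\langle Y-\mathsf EY,v\rangle\le(1+\sqrt2)\sqrt{\frac{m\gamma}\lambda}.$$

Squaring gives the claim. ∎

### B.8 Proof of Theorem 1 (Surcharge Law)

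*Proof.* **Lower bounds.** Lemma 5 and Theorem 6 give

$$\mathcal S_q\ge k_t\,\epsilon^2\theta^2=\frac{k_t\,e^{-2R-8}}{576\cdot48^6\,(R+4)^6},$$

which proves (a). Lemmas 5 and 7 prove (d).

**Upper bounds.** We first show that whenever the hypotheses of Theorem 4 hold for $\nu$,

$$\mathcal S_q\le\frac{4\nu^2}{1-t}. \tag{22}$$

Put $\chi=2\nu^2/(1-t)$. We may assume $\chi\le1$, since $\mathcal S_q\le1$. Fix a request and any feasible joint release $M^\circ$, and set

$$T'=(1-\chi)T_{M^\circ}+\chi\,\mathrm{Id}.$$

In Eq. (3), the matrix $T'$ gives utility at least $(t+2\nu^2)\,\mathcal U(H)$ and leakage at most $\mathcal L(M^\circ)+\chi$.

Let $\Pi$ project onto the column space of $T'^{1/2}U$, and put $T=T'^{1/2}\,\Pi\,T'^{1/2}$. Then $T$ has rank at most $q$, and

$$0\preceq T\preceq T',\qquad U^\top TU=U^\top T'U.$$

Apply Theorem 4 to $T$. By Eq. (3), the resulting deterministic local release satisfies

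$$\mathcal U(M)\ge t\,\mathcal U(H),\qquad\mathcal L(M)\le\mathcal L(M^\circ)+\chi+2\nu^2.$$

Taking the infimum over $M^\circ$ proves Eq. (22).

For (b), we have $h(\nu)\le2\log(1/\nu)+C_m'$. So hypothesis (i) of Theorem 4 holds with

$$\nu^2=\exp\Big(C_m'-\frac{\lambda^3R}{10^4m^4}\Big).$$

For (c), put $s=\delta/12$. We have $h(\nu)\le(1+s)\log(1/\nu)+C_s'$ with $C_s'\ge0$, and $(1+s)(1-6s)\le1-5s$. So hypothesis (ii) holds with

$$\nu=\exp\big(C_s'+6-(1-6s)R\big).$$

In either case, if this value of $\nu$ exceeds $1/2$, then Eq. (22) holds trivially. Substituting into Eq. (22) gives (b) and (c). ∎
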